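\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Q}{\mathfrak{Q}}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arccot}{arccot}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

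\title[Optimal cooling and heating of a Markovian qubit]{Optimal Cooling and Heating of a Markovian Qubit with Fast Unitary Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a qubit with an arbitrary time-independent Lindblad generator and unbounded Hamiltonian controls that generate all rotations.
Malvetti parametrized the space of generators of this system, and deduced (i) the time-optimal way to cool and to heat it and (ii) its stabilizable states.
We give a short proof of the parametrization and of both consequences.
All the optimization is done by completing one square, as in the trust-region problem, and no genericity assumption is needed.
The optimal path is a rational arc, continued by at most two half-lines.
For non-unital generators we also write the elapsed time as a finite sum of logarithms, whose constants involve the roots of a polynomial of degree at most five.
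\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian controls only rotate the Bloch vector of a qubit, so any change of purity is due to dissipation.
If rotations are arbitrarily fast, then optimal cooling or heating amounts to choosing the best direction at each radius.
In this paper we find that direction, for every time-independent Lindblad equation, from one algebraic identity.

Systems with an axis of symmetry are well understood, see~\cite{Lap10,Lap13,Muk13} and, recently,~\cite{WWG26}.
For general systems, Rooney, Bloch and Rangan~\cite{RBR12} wrote the radial velocity as a quadratic function on the sphere.
They found its extrema by numerically solving a sextic at each radius and comparing the critical values.
In~\cite{RBR16} they followed local extremizers by means of a differential equation, and in~\cite{CBCR19} optimal paths were approximated by the Rayleigh--Ritz method.
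Stabilizable states were described in~\cite{Rec02,SGB13,CBCR19}.
An analytical treatment of the general case is due to Malvetti~\cite{Mal24}.
His main result is a parametrization of a planar set $\Q$, the space of generators~\cite[Prop.~5.2]{Mal24}.
He then finds the boundary of $\Q$ from the extrema of an auxiliary trigonometric function, with separate formulas for generic and for so-called integral systems, and leaves the degenerate systems to the reader.
The optimal path is obtained by differentiating the boundary curves and restricting their parameter ranges numerically.

We reprove the parametrization (Theorem~\ref{thm:param}) and what is built on it: the stabilizable set (Proposition~\ref{prop:stab}), the optimal paths and controls (Theorem~\ref{thm:control}), and the boundary of $\Q$ (Proposition~\ref{prop:boundary}, Corollaries~\ref{cor:generic} and~\ref{cor:integral}).
No result of~\cite{Mal24} is used.
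The proof has two steps.
First, $\Q$ is the image of the unit sphere under a linear and a quadratic form, namely those in the radial equation of~\cite{RBR12}.
Second, we parametrize the optimal path by the Lagrange multiplier.
The equation to be solved is then linear, and completing the square shows that its solution is a global optimum.
Thus no critical points have to be compared, and the control problem is solved without computing the boundary of $\Q$.
That boundary follows from the same lemma in dimension two.

The second step is a classical device in optimization~\cite{FG65,Gay81,Sor82,MS83}.
Our contribution is its application to the present problem, together with the resulting formula for the optimal time (Proposition~\ref{prop:time}).
As in~\cite{Mal24}, bounded controls are not covered.

\subsection*{Outline}
Section~\ref{sec:systems} fixes the setting, and Section~\ref{sec:generators} proves the two lemmas on which the rest depends.
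Section~\ref{sec:tasks} solves the control tasks.
Sections~\ref{sec:general} and~\ref{sec:integral} derive the formulas of~\cite{Mal24} in their original coordinates.
Appendix~\ref{app:time}, which is not needed for these results, computes the optimal time.

\section{Control systems}\label{sec:systems}

\subsection{Bloch ball and Lindblad equation}

Let $\sigma=(\sigma_x,\sigma_y,\sigma_z)$ be the Pauli matrices.
We write states as $\rho=\frac12(\id+p\cdot\sigma)$ with $p\in\R^3$ and $|p|\le1$, so our radii are twice those of~\cite{Mal24}.
The dot product is extended bilinearly to $\CC^3$.
The state obeys the Lindblad equation
\begin{equation}\label{eq:lindblad}
\dot\rho=-\iu[H(t),\rho]+D(\rho),\qquad
D(\rho)=\sum_{k=1}^N\Big(V_k\rho V_k^*-\tfrac12\{V_k^*V_k,\rho\}\Big),
\end{equation}
with constant $V_k\in\CC^{2\times2}$.
Removing the trace of a $V_k$ only adds a constant term to $H$, so we assume that $V_k=\ell_k\cdot\sigma$ with $\ell_k\in\CC^3$.
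Let $\frac12\omega(t)\cdot\sigma$ be the traceless part of $H(t)$.
Define a vector $b\in\R^3$ and a real symmetric matrix $A$ by
\[
b\cdot\sigma=\sum_k[V_k,V_k^*],\qquad
A=2\sum_k\big(|\ell_k|^2\id-\Re(\ell_k\ell_k^*)\big).
\]
The system is \emph{unital} if $b=0$.
For unit vectors $m\in\R^3$ we have
\begin{equation}\label{eq:form}
m\cdot Am=2\sum_k\big(|\ell_k|^2-|\ell_k\cdot m|^2\big).
\end{equation}
The following form of the dynamics is standard, see for instance~\cite[Eq.~(4)]{RBR12}.

\begin{lemma}\label{lem:bloch}
Equation~\eqref{eq:lindblad} is equivalent to
\begin{equation}\label{eq:bloch}
\dot p=b-Ap+\omega\times p.
\end{equation}
The matrix $A$ is positive semidefinite, and it is positive definite if $b\ne0$.
\end{lemma}

\begin{proof}
Let $V=\ell\cdot\sigma$ and $P=p\cdot\sigma$.
The relation $\{\ell\cdot\sigma,\ell'\cdot\sigma\}=2(\ell\cdot\ell')\id$ gives
\[
VPV^*=2(\ell\cdot p)V^*-PVV^*=2(\bar\ell\cdot p)V-VV^*P.
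\]
Averaging the two expressions and using $\{V,V^*\}=2|\ell|^2\id$, we find $D(P)=-(Ap)\cdot\sigma$.
Also $D(\id)=b\cdot\sigma$ and $-\iu[H,P]=(\omega\times p)\cdot\sigma$, which proves~\eqref{eq:bloch}.
By Cauchy--Schwarz, \eqref{eq:form} is non-negative, and it vanishes only if every $\ell_k$ is a multiple of $m$.
In that case every $V_k$ is normal, so $b=0$.
\end{proof}

\subsection{Full and reduced control systems}

The \emph{full control system} is~\eqref{eq:lindblad} with $H(t)=H_0+\sum_jc_j(t)H_j$.
We always assume \emph{fast unitary control}: the $c_j$ are arbitrary locally integrable real functions, and the Lie algebra generated by the $\iu H_j$ contains $\mathfrak{su}(2)$.
If the traceless parts of the $H_j$ span $\iu\,\mathfrak{su}(2)$, then every locally integrable $\omega$ is available exactly.
In general one has the following well-known substitute, cf.~\cite[Prop.~4.1]{MEDS23}.

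\begin{lemma}\label{lem:approx}
Let $T>0$ and let $p$ solve~\eqref{eq:bloch} on $[0,T]$ for some integrable $\omega$.
Then the full control system can be steered in time $T$ from any state of radius $|p(0)|$ arbitrarily close to any state of radius $|p(T)|$.
\end{lemma}

\begin{proof}
Every rotation is a finite product of rotations generated by single $H_j$, and each factor is a limit of short strong pulses.
So we can approximate any finite alternation of rotations and uncontrolled evolutions of total duration $T$.
By the Lie--Trotter formula, such alternations approximate the flow of~\eqref{eq:bloch} for every step function $\omega$.
Finally, this flow depends continuously on $\omega\in L^1$.
\end{proof}

For $U\in\SU(2)$ put $J_{ij}(U)=\sum_k|(U^*V_kU)_{ij}|^2$.
The \emph{reduced control system} of~\cite{Mal24} governs an eigenvalue $\lambda$ of $\rho$ and has $U$ as its control.
It reads
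\[
\dot\lambda=J_{12}(U)-\lambda\big(J_{12}(U)+J_{21}(U)\big).
\]
The maximum of the right-hand side over $U$ is the \emph{optimal derivative} $\mu(\lambda)$, and the \emph{space of generators} is
\[
\Q=\big\{\big(J_{12}(U)-J_{21}(U),\,J_{12}(U)+J_{21}(U)\big):U\in\SU(2)\big\}.
\]

\section{Space of generators and optimal derivatives}\label{sec:generators}

\begin{lemma}\label{lem:generators}
If $U\sigma_zU^*=m\cdot\sigma$, then
\[
J_{12}(U)-J_{21}(U)=b\cdot m,\qquad J_{12}(U)+J_{21}(U)=m\cdot Am.
\]
Hence $\Q=\{(b\cdot m,\,m\cdot Am):|m|=1\}$, and $|b\cdot m|\le m\cdot Am$ for all unit vectors $m$.
\end{lemma}

\begin{proof}
Every traceless $2\times2$ matrix $W$ satisfies
\[
|W_{12}|^2-|W_{21}|^2=[W,W^*]_{11},\qquad
|W_{12}|^2+|W_{21}|^2=\tr(W^*W)-2|W_{11}|^2.
\]
Apply this to $W=U^*V_kU$ and sum over $k$, using $\tr(V_k^*V_k)=2|\ell_k|^2$ and
\[
(U^*(\ell\cdot\sigma)U)_{11}=\tfrac12\tr\big((\ell\cdot\sigma)(\id+m\cdot\sigma)\big)=\ell\cdot m
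\qquad(\ell\in\CC^3).\qedhere
\]
\end{proof}

In the variable $r=2\lambda-1$ the reduced system therefore becomes $\dot r=h_r(m)$, and $2\mu(\lambda)=M(r)$, where
\[
h_r(m)=b\cdot m-r\,m\cdot Am,\qquad M(r)=\max_{|m|=1}h_r(m)\qquad(r\in\R).
\]
As a maximum of affine functions with bounded non-positive slopes, $M$ is Lipschitz and non-increasing.
Moreover $M(0)=|b|$ and $M(1)\le0$.
Minimization needs no separate treatment, because
\begin{equation}\label{eq:flip}
-h_r(m)=h_{-r}(-m).
\end{equation}

We now maximize $h_r$.
For the rest of this section $A$ may be any real symmetric $d\times d$ matrix and $b$ any vector in $\R^d$.
Let $a_{\min}$ and $a_{\max}$ be the extreme eigenvalues of $A$, choose unit eigenvectors $e_+$ for $a_{\min}$ and $e_-$ for $a_{\max}$, and put
\[
a=a_{\min}+a_{\max},\qquad B=2A-a\id,\qquad s_0=\frac1{a_{\max}-a_{\min}}\in(0,\infty].
\]
The extreme eigenvalues of $B$ are $\pm1/s_0$.
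Hence $\id+sB$ is positive definite for $|s|<s_0$.
If $s_0$ is finite, then $\id\pm s_0B$ is positive semidefinite and annihilates $e_\pm$.

\begin{definition}
The curve $\Gamma=\Gamma(A,b)$ consists of the \emph{arc}
\[
q(s)=s\,(\id+sB)^{-1}b,\qquad |s|<s_0,
\]
continued by the \emph{half-line} $q_\pm+\tau e_\pm$, $\tau\ge0$, at each end where $q_\pm=\lim_{s\to\pm s_0}q(s)$ is finite.
The \emph{signed radius} along $\Gamma$ is the norm, taken with the sign of $s$ on the arc and with the sign $\pm$ on the half-lines.
\end{definition}

\begin{lemma}\label{lem:square}
Along $\Gamma$ the signed radius takes every value $r\in\R$ at exactly one point.
This point has the form $r\,n(r)$, where $n(r)$ maximizes $h_r$ on the unit sphere.
If $b\ne0$, then $n$ is locally absolutely continuous, and on the arc it is smooth and is the only maximizer.
\end{lemma}

\begin{proof}
If $b=0$, the arc is the origin, and we take $n(r)=e_+$ for $r\ge0$ and $n(r)=-e_-$ for $r<0$.
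Let $b\ne0$.
Every point of $\Gamma$ can be written as $sy$, with
\begin{equation}\label{eq:linear}
(\id+sB)\,y=b,\qquad |s|\le s_0.
\end{equation}
On the arc this is the definition.
A half-line occurs only if $s_0<\infty$, since otherwise $q(s)=sb$.
On it~\eqref{eq:linear} holds with $s=\pm s_0$, by continuity and because $(\id\pm s_0B)e_\pm=0$.

Put $r=s|y|$, $n=y/|y|$ and $K=|y|(\id+sB)$.
Then $K$ is positive semidefinite, $Kn=b$, and $K-2rA$ is a multiple of $\id$.
So on the unit sphere $h_r(m)$ equals $m\cdot Kn-\frac12m\cdot Km$ up to a constant, and
\begin{equation}\label{eq:square}
h_r(n)-h_r(m)=\tfrac12\,(m-n)\cdot K(m-n)\ge0.
\end{equation}
On the arc $K$ is definite, so there equality forces $m=n$.

It remains to follow $r$ along $\Gamma$.
On the arc $q'=(\id+sB)^{-1}y$.
Since $r=n\cdot q$ and $n'\perp q$, we get $r'=n\cdot q'>0$, so $s$ and $n$ are smooth functions of $r$.
As $q$ is rational, at each end either $|r|\to\infty$ or $q_\pm$ is finite.
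In the second case~\eqref{eq:linear} with $s=\pm s_0$ gives $b\perp e_\pm$.
Then $q(s)\perp e_\pm$ on the whole arc, and so $q_\pm\perp e_\pm$.
Thus $r^2=|q_\pm|^2+\tau^2$ on the half-line, which therefore supplies each remaining radius once.
There $n(r)=\big(q_\pm+\sqrt{r^2-|q_\pm|^2}\,e_\pm\big)/r$ with $q_\pm\neq0$, and this is locally absolutely continuous.
\end{proof}

\begin{remark}
Identity~\eqref{eq:square} is the usual certificate of optimality for the trust-region problem, and the half-lines correspond to its ``hard case''~\cite{Gay81,Sor82,MS83}.
The two halves of the arc are an explicit form of the threads that leave the center of the Bloch ball in~\cite{RBR16}.
\end{remark}

\section{Control tasks}\label{sec:tasks}

We return to the qubit.
By~\eqref{eq:bloch}, for any control,
\begin{equation}\label{eq:flux}
\tfrac12\tfrac{d}{dt}|p|^2=f(p),\qquad\text{where } f(p)=b\cdot p-p\cdot Ap.
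\end{equation}

\subsection{Stabilizable set}

A state is \emph{stabilizable} if it is a fixed point of~\eqref{eq:bloch} for some constant $\omega\in\R^3$.
The following argument is known, see~\cite{SGB13} and~\cite[Sec.~2.2]{CBCR19}.

\begin{proposition}\label{prop:stab}
If $b\ne0$, the stabilizable states are the non-zero points of the ellipsoid $\{f=0\}$, whose center is $\frac12A^{-1}b$.
Explicitly, they are
\begin{equation}\label{eq:polar}
p=\frac{b\cdot m}{m\cdot Am}\,m,\qquad |m|=1,\quad b\cdot m>0.
\end{equation}
If $b=0$, they are the states in $\ker A$.
\end{proposition}

\begin{proof}
The origin is fixed if and only if $b=0$.
For $p\ne0$ the condition $f(p)=0$ is necessary by~\eqref{eq:flux}.
It says that $Ap-b\perp p$, so it is also sufficient: take $\omega=p\times(Ap-b)/|p|^2$.
The descriptions of $\{f=0\}$ follow from the positivity statements in Lemma~\ref{lem:bloch}, and the points~\eqref{eq:polar} lie in the Bloch ball by Lemma~\ref{lem:generators}.
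\end{proof}

For $b\ne0$ the function $M$ is strictly decreasing.
Its unique zero $r^\star\in(0,1]$ is the largest radius in~\eqref{eq:polar}, and $\Gamma$ meets the ellipsoid at $r^\star n(r^\star)$.

\subsection{Optimal controls}

Fix an initial radius $R_0\in[0,1]$, and let $R_\pm(t)$, $t\ge0$, be the solutions of
\[
\dot R=M(R)=h_R(n(R)),\qquad R_\pm(0)=\pm R_0.
\]
They are unique and monotone, and they stay in $[-1,1]$ because $M(1)\le0\le M(-1)$.

\begin{theorem}\label{thm:control}
Let the Lindblad terms $V_k$ be arbitrary.
\begin{enumerate}
\item[(i)] For every locally integrable $\omega$, every solution of~\eqref{eq:bloch} with $|p(0)|=R_0$ satisfies
\[
-R_-(t)\le|p(t)|\le R_+(t)\qquad(t\ge0).
\]
\item[(ii)] Let $R=R_+$ or $R=R_-$, and write $n=n(R(t))$.
Then the path $p=Rn$, which runs along $\Gamma$, solves~\eqref{eq:bloch} with the locally integrable control
\begin{equation}\label{eq:control}
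\omega=n\times(\dot n-An).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both functions $r=\pm|p|$ are locally absolutely continuous.
Almost everywhere on $\{p\ne0\}$, equation~\eqref{eq:flux} gives $\dot r=h_r(p/r)\le M(r)$.
Almost everywhere on $\{p=0\}$ we have $\dot r=0\le M(0)$.
Since $M$ is non-increasing, $r-R_\pm$ cannot increase while it is positive.
It starts at zero, so $r\le R_\pm$.

(ii) If $b\ne0$, then $n(R(t))$ is locally absolutely continuous by Lemma~\ref{lem:square}, because $R$ is $C^1$ and monotone.
If $b=0$, then $M(0)=0$, so $R$ keeps its sign and $n$ is constant.
Thus $\omega$ is locally integrable.
Let $\Pi$ be the orthogonal projection onto $n^\perp$.
As $n$ maximizes $h_R$ on the sphere, $\Pi(b-2RAn)=0$.
Therefore
\[
b-Ap+\omega\times p=h_R(n)\,n+\Pi(b-RAn)+R\,\Pi(\dot n-An)=\dot R\,n+R\,\dot n.\qedhere
\]
\end{proof}

So the path with $R=R_+$ cools as fast as possible when $M(R_0)>0$, and otherwise loses purity as slowly as possible.
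The path with $R=R_-$ heats as fast as possible for as long as $R_-\le0$.
If $b\ne0$, both radii tend to $r^\star$, and the control is smooth on the arc, in particular at the maximally mixed state.
If the initial state is not the prescribed point of $\Gamma$, or if the $H_j$ cannot produce~\eqref{eq:control} directly, these optima are still approached arbitrarily well by Lemma~\ref{lem:approx}.
Formula~\eqref{eq:control} is the lifting formula of~\cite[Lem.~3.1]{RBR12}, with its singular term rewritten by means of the optimality condition.

\begin{example}
For the Bloch equations, $A=\diag(\Sigma+\delta,\Sigma+\delta,\Sigma)$ and $b=(0,0,\Delta)$.
Let $\Delta,\delta\ne0$.
The arc $q(s)=(0,0,s\Delta/(1-s\delta))$ has a finite end at $s=-1/\delta$.
From there $\Gamma$ continues horizontally at height $-\Delta/(2\delta)$, which is the magic plane of~\cite{Lap10,Lap13}.
\end{example}

\section{General systems}\label{sec:general}

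\subsection{Parametrization}

Choose the basis of $\CC^2$ so that $b=(0,0,\Delta)$ with $\Delta\ge0$.
Write $V_k=\big(\begin{smallmatrix}u_k&v_k\\w_k&-u_k\end{smallmatrix}\big)$, collect the entries in vectors $u,v,w\in\CC^N$, and put $\langle u,v\rangle=\sum_k\bar u_kv_k$.
The entries of $\sum_k[V_k,V_k^*]=\Delta\sigma_z$ give
\begin{equation}\label{eq:diagonal}
|v|^2-|w|^2=\Delta,\qquad \langle u,v\rangle=\overline{\langle u,w\rangle}.
\end{equation}
The other characteristic values of~\cite{Mal24} are
\[
\Sigma=|v|^2+|w|^2,\quad \delta=2|u|^2-\tfrac12\Sigma,\quad
r_1e^{\iu\phi_1}=\iu\langle v,w\rangle,\quad r_2e^{\iu\phi_2}=4\langle u,w\rangle,
\]
and the angle $\phi\in(-\pi,\pi]$ congruent to $\phi_1-2\phi_2+\frac\pi2$ modulo $2\pi$.
Here $r_j\ge0$, and $\phi_j$ is arbitrary if $r_j=0$.
From now on we abbreviate $\theta=2\pi x$ and $\psi=2\pi z$.

\begin{theorem}[{\cite[Prop.~5.2]{Mal24}}]\label{thm:param}
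The point of $\Q$ belonging to $U_{x,z}=e^{\iu\pi z\sigma_z}e^{\iu\pi x\sigma_x}$ is $(\Delta\cos\theta,F(x,z))$, where
\[
F(x,z)=\Sigma+\big(\delta+r_1\sin(2\psi+\phi_1)\big)\sin^2\theta-r_2\sin(\psi+\phi_2)\sin\theta\cos\theta.
\]
These points, for $x\in[0,\frac12]$ and $z\in[0,1)$, make up all of $\Q$.
\end{theorem}

\begin{proof}
Conjugation by $U_{x,z}$ takes $\sigma_z$ to $m\cdot\sigma$ with $m=(\sin\theta\sin\psi,\,\sin\theta\cos\psi,\,\cos\theta)$.
These vectors cover the sphere, and $b\cdot m=\Delta\cos\theta$.
By Lemma~\ref{lem:generators} it remains to compute $m\cdot Am$.
Put $g=e^{-\iu\psi}v-e^{\iu\psi}w$.
Since $\ell_k=\big(\frac12(v_k+w_k),\frac\iu2(v_k-w_k),u_k\big)$, equation~\eqref{eq:form} reads
\begin{align*}
m\cdot Am&=\Sigma+2|u|^2-2\big|u\cos\theta+\tfrac\iu2\,g\sin\theta\big|^2\\
&=\Sigma+\big(2|u|^2-\tfrac12|g|^2\big)\sin^2\theta+2\Im\langle u,g\rangle\sin\theta\cos\theta.
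\end{align*}
Finally $|g|^2=\Sigma-2r_1\sin(2\psi+\phi_1)$, and~\eqref{eq:diagonal} gives $2\Im\langle u,g\rangle=-r_2\sin(\psi+\phi_2)$.
\end{proof}

\begin{remark}
For $\Delta>0$, formula~\eqref{eq:polar} now reads $|p|=\Delta\cos\theta/F(x,z)$.
Planes containing the $z$-axis cut this ellipsoid in ellipses through the origin, lying in $p_z\ge0$.
This is~\cite[Prop.~5.3]{Mal24}.
Contrary to the comment following that proposition, the whole surface is always an ellipsoid.
\end{remark}

\subsection{Boundary}

If $\Delta=0$, then $\Q=\{0\}\times[a_{\min},a_{\max}]$.
Otherwise the vertical sections of $\Q$ are the intervals $[\min_zF(x,z),\max_zF(x,z)]$.
By the symmetry $m\mapsto-m$ it is enough to consider $x\le\frac14$.
At $x=0$ we have $F=\Sigma$, and at $x=\frac14$ the extreme values are $\Sigma+\delta\pm r_1$.
In between we apply Lemma~\ref{lem:square} in the plane, with
\[
\hat A=\diag(-r_1,r_1),\qquad \hat b=r_2\big(-\sin\tfrac\phi2,\ \cos\tfrac\phi2\big).
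\]
The arc of $\hat\Gamma=\Gamma(\hat A,\hat b)$ is
\begin{equation}\label{eq:planar}
\hat q(s)=r_2s\,\Big(\frac{-\sin(\phi/2)}{1-2r_1s},\ \frac{\cos(\phi/2)}{1+2r_1s}\Big),\qquad 2r_1|s|<1.
\end{equation}
Put $\zeta=z+\frac{\phi_2}{2\pi}$, $\chi=2\pi\zeta+\frac\phi2$ and $\hat m=(\cos\chi,\sin\chi)$.

\begin{proposition}\label{prop:boundary}
Let $0<x<\frac14$.
Then $F(x,\cdot)$ is minimal when $(\tan\theta)\,\hat m$ is the point of $\hat\Gamma$ with signed radius $\tan\theta$, and maximal when it is the point with signed radius $-\tan\theta$.
\end{proposition}

\begin{proof}
We have $\hat b\cdot\hat m=r_2\sin(\psi+\phi_2)$ and $\hat m\cdot\hat A\hat m=-r_1\cos2\chi=r_1\sin(2\psi+\phi_1)$.
Hence
\[
F(x,z)=\Sigma+\delta\sin^2\theta-\sin\theta\cos\theta\,\big(\hat b\cdot\hat m-\tan\theta\;\hat m\cdot\hat A\hat m\big).
\]
Now apply Lemma~\ref{lem:square} and~\eqref{eq:flip}.
\end{proof}

This holds for all systems, including the degenerate ones with $r_1r_2=0$.
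For generic systems, eliminating $s$ gives the description in~\cite[Cors.~5.6 and~5.7]{Mal24}.

\begin{corollary}\label{cor:generic}
Let $r_1r_2\ne0$ and $0<|\phi|<\pi$.
For $0<x<\frac14$, the maximizer and the minimizer of $F(x,\cdot)$ are unique modulo $1$.
As $x$ increases from $0$ to $\frac14$, their values of $\zeta$ move continuously and strictly monotonically:
\begin{itemize}
\item for the maximizer, from $\frac34$ to $\frac34-\frac\phi{4\pi}$;
\item for the minimizer, from $\frac14$ to $\frac12-\frac\phi{4\pi}$ if $\phi>0$, and from $\frac14$ to $-\frac\phi{4\pi}$ if $\phi<0$.
\end{itemize}
In both cases the inverse function, extended to the endpoints by continuity, is
\[
x^\star(z)=\frac1{2\pi}\arccot\frac{2r_1\cos(4\pi z+\phi_1)}{r_2\cos(2\pi z+\phi_2)}.
\]
If $\Delta>0$, the unitaries $U_{x^\star(z),z}$ on these two ranges thus trace the upper and the lower boundary of the right half of $\Q$.
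\end{corollary}

\begin{proof}
Both entries of $\hat b$ are non-zero, so the arc~\eqref{eq:planar} is unbounded at both ends and is all of $\hat\Gamma$.
This gives uniqueness.
Each half of the arc stays in an open quadrant, and $\tan\chi=-\frac{1-2r_1s}{1+2r_1s}\cot\frac\phi2$ is strictly monotone in $s$.
The half $s<0$ leaves the origin in the direction $-\hat b$ and escapes in the direction $(0,-1)$.
The half $s>0$ leaves in the direction $\hat b$ and escapes in the direction $(-\sign\phi,0)$.
These are the stated ranges.
In their interiors $\cos2\pi\zeta\ne0$, so the equation $\partial_zF=0$ can be solved for $\cot\theta$, which gives $x=x^\star(z)$.
\end{proof}

\section{Integral systems}\label{sec:integral}

A system with $r_1r_2\ne0$ is called \emph{integral} in~\cite{Mal24} if $\phi\in\{0,\pi\}$.
By~\eqref{eq:planar} this happens exactly when $\hat\Gamma$ contains a half-line, which then begins at radius $r_2/(4r_1)$.
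The formulas of~\cite[Lem.~6.3]{Mal24} can be read off from $\hat\Gamma$, or directly from $F$ as follows.

\begin{corollary}\label{cor:integral}
Consider an integral system and let $0<x<\frac14$.
Put $\epsilon=\cos\phi=\pm1$, $\eta=\sin2\pi\zeta$ and $\kappa=\min\{1,\frac{r_2}{4r_1}\cot\theta\}$.
Then
\[
F(x,z)=\Sigma+\big(\delta+\epsilon r_1(2\eta^2-1)\big)\sin^2\theta-r_2\eta\sin\theta\cos\theta.
\]
For $\phi=0$ the maximum over $z$ is at $\eta=-1$ and the minimum at $\eta=\kappa$.
For $\phi=\pi$ the maximum is at $\eta=-\kappa$ and the minimum at $\eta=1$.
If $\kappa<1$, the value at $\eta=\epsilon\kappa$ is
\[
\Sigma+(\delta-\epsilon r_1)\sin^2\theta-\epsilon\,\frac{r_2^2}{8r_1}\cos^2\theta.
\]
\end{corollary}

\begin{proof}
We have $\sin(2\psi+\phi_1)=-\cos(4\pi\zeta+\phi)=\epsilon(2\eta^2-1)$.
So $F$ is a quadratic polynomial in $\eta\in[-1,1]$, with leading coefficient of sign $\epsilon$ and vertex at $\epsilon\frac{r_2}{4r_1}\cot\theta$.
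\end{proof}

\appendix

\section{Optimal times}\label{app:time}

For general systems, the time along the optimal path is found in~\cite{Mal24} by numerical integration.
In the parameter $s$ the integral is elementary.
Let $b\ne0$, and let $a_i$ and $b_i$ be the eigenvalues of $A$ and the coordinates of $b$ in an orthonormal eigenbasis.
Recall that $a=a_{\min}+a_{\max}>0$.
Then
\[
\Phi(s):=f(q(s))=s\sum_{i=1}^3b_i^2\,\frac{1+s(a_i-a)}{(1+s(2a_i-a))^2}
\]
is a non-zero rational function.
Let $s_j$ run through its zeros and poles in $\CC\setminus\{0\}$, and let $k_j$ be their orders, negative for poles.
These zeros are roots of a polynomial of degree at most five.

\begin{proposition}\label{prop:time}
Let $b\ne0$ and consider a non-constant path as in Theorem~\ref{thm:control}(ii).
While it is on the arc,
\begin{equation}\label{eq:time}
t=\mathrm{const}+\sum_j\frac{k_js_j}{1-as_j}\log(s-s_j),
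\end{equation}
with continuous branches of the logarithms.
While it is on a half-line, $t=\mathrm{const}-\frac1{2\alpha}\log|f(p)|$, where $\alpha$ is the eigenvalue of $A$ belonging to $e_\pm$.
\end{proposition}

\begin{proof}
Along a non-constant path $M(R)\ne0$, so $f(p)=RM(R)$ vanishes only at the origin.
By~\eqref{eq:linear} we have $b-2Aq=(1-as)y$, and hence $s\Phi'=(1-as)\,q\cdot q'$.
With~\eqref{eq:flux} this gives
\[
\frac{dt}{ds}=\frac{q\cdot q'}{\Phi}=\frac{s}{1-as}\,\frac{\Phi'}{\Phi}.
\]
This rational function vanishes at infinity and is regular at $s=0$.
It is also regular at $s=1/a$, where $q=\frac12A^{-1}b$ and $\Phi=\frac14b\cdot A^{-1}b>0$.
So its poles are the $s_j$, which are simple with residues $k_js_j/(1-as_j)$.
Integrating the partial fractions gives~\eqref{eq:time}.

On a half-line, $e_\pm$ is orthogonal to $b$ and $q_\pm$, so $f(p)+\alpha|p|^2$ is constant.
By~\eqref{eq:flux} we get $\frac d{dt}f(p)=-2\alpha f(p)$.
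\end{proof}

We do not claim a closed form for the inverse function $s(t)$.

\end{document}
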